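# How Many Samples Can Guidance Save? A Fourth-Root Law for Adversarially Robust Learning from Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust classifiers are often trained on samples from a diffusion model. Ouyang, Xie and Cheng proposed guiding the sampler with a contrastive loss, so that fewer samples are needed. Their theory assumes that the synthetic class means are the true ones multiplied by a factor $c$, but their guidance sees only the real data and the sampler's iterates. We ask how much any guidance of this kind can achieve in the same $d$-dimensional Gaussian model, where unguided generation requires $\tilde\Theta(d^{1/2})$ samples. For a class-conditional sampler we compute the largest attainable $c$. It is at most $1$ for DDPM, so guidance is only post-processing. For an unconditional DDPM the answer is different. With enough denoising steps, the best guidance needs $\Theta(d^{1/4})$ samples, and the bounds match without logarithmic factors. No rotation-equivariant guidance, including contrastive guidance on raw inputs, improves the exponent $1/2$. The lower bounds allow arbitrary interaction between samples and arbitrary nonlinear classifiers.

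## 1. Introduction

Robust classification can require far more data than standard classification. In the Gaussian model of Schmidt et al. (2018), if $n$ samples give nontrivial clean accuracy in dimension $d$, then about $\sqrt{nd}$ are needed for $\ell_\infty$ robustness. Unlabeled data can supply the difference (Carmon et al., 2019), and in practice diffusion models are used to generate them (Gowal et al., 2021).

Generation is expensive, so Ouyang et al. (2023) sought samples that are individually more useful. They showed that synthetic classes with means $\pm c\mu$, where $\pm\mu$ are the true means, become more useful as $c$ grows. This motivated their Contrastive-Guided Diffusion Process (Contrastive-DP), which adds the gradient of a contrastive loss to each denoising step.

The contrastive loss, however, does not know $\mu$. It is computed from the iterates and the real data, and any improvement must come from its interaction with the denoiser. This leads to our question: *how many samples can be saved by guidance that sees only the iterates and the real data?*

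For a DDPM with $T\gg\log(d/n)$ steps of comparable size, the answer is as follows.

| Sampler | Guidance | Synthetic samples needed |
|---|---|---|
| Independent samples | none | $\tilde\Theta(\sqrt{nd})$ (known) |
| Conditional | best possible | $\tilde\Theta(\sqrt{nd})$ |
| Unconditional | best rotation-equivariant | $\tilde\Theta(\sqrt{nd})$ |
| Unconditional | best possible | $\Theta(n^{3/4}d^{1/4}+\sqrt{nd}/T)$ |

The last row is the main result. An unconditional denoiser implicitly classifies its input, so guidance can put questions to it and read noisy answers from the trajectory. For the matching lower bound, we construct an attack from the sampler's own noise and show that it nearly decouples the test point from everything the learner has seen.

Section 2 defines the model, and Section 3 states the results. Section 4 describes the optimal guidance. Sections 5 and 6 discuss related work and limitations. All proofs are in Appendix A.

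## 2. Problem Formulation and Preliminaries

### 2.1 Robust Classification Using Synthetic Data

Let $y$ be uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\mu,\sigma^2I_d)$. The robust error of a classifier $f$ is
$$\mathrm{err}(f)=\mathbb P\big(\exists\,\delta:\ \|\delta\|_\infty\le\varepsilon,\ f(x+\delta)\ne y\big).$$
We have $n\ge1$ real samples $(x_i,y_i)$ and use the scaling of Ouyang et al. (2023):
$$\sigma=(nd)^{1/4},\qquad \varepsilon\in(0,\tfrac12)\text{ fixed},\qquad \mu\in\mathcal M=\{\mu:|\,\|\mu\|^2-d\,|\le d^{3/4}\}.$$
All limits are taken as $d/n\to\infty$. We write $Q$ for the standard Gaussian upper tail.

Given synthetic points $\tilde x_1,\dots,\tilde x_m$, their self-training learner outputs $\operatorname{sign}(\hat\theta_{\rm final}^\top x)$, where
$$\hat\theta_{\rm inter}=\frac1n\sum_{i=1}^n y_ix_i,\qquad \hat\theta_{\rm final}=\frac1{n+m}\Big(n\hat\theta_{\rm inter}+\sum_{i=1}^m\operatorname{sign}(\hat\theta_{\rm inter}^\top\tilde x_i)\,\tilde x_i\Big).\tag{1}$$

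### 2.2 Guided Diffusion for Data Generation

We run the diffusion on the standardized variable $x/\sigma$, with cumulative signal levels $1\ge\alpha_0>\dots>\alpha_T>0$. The diffusion model is exact. Its noise predictor is therefore $\sqrt{1-\alpha_t}\,(x-\sqrt{\alpha_t}\,h_t(x)\mu/\sigma)$, where
$$h_t(x)=y\quad\text{(conditional on a given label $y$)},\qquad h_t(x)=\tanh(\sqrt{\alpha_t}\,\mu^\top x/\sigma)\quad\text{(unconditional)}.$$
A guided step of DDPM (Ho et al., 2020) or DDIM (Song et al., 2021) then has the form
$$x^{(i)}_{t-1}=A_tx^{(i)}_t+B_t\,h_t(x^{(i)}_t)\,\frac\mu\sigma+u^{(i)}_t+s_tz^{(i)}_t.\tag{2}$$
Here $A_t$, $B_t>0$ and $s_t>0$ are known scalars, and the $x_T^{(i)}$ and $z_t^{(i)}$ are independent standard Gaussian vectors. The outputs are $\tilde x_i=\sigma x_0^{(i)}$.

A **guidance rule** chooses each $u_t^{(i)}$ as a measurable function of the real data, any given labels, all iterates computed so far, and a random seed. It is not given $\mu$, the injected noise, or the output of the network. Our lower bounds allow the $mT$ steps to be run in any fixed order. Our upper bounds use one batch.

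Contrastive-DP is such a rule when its feature extractor is fixed or trained on the real data. Conversely, with identity features the InfoNCE gradient equals $-x_p/\tau$ plus a term not involving the positive pair $x_p$, where $\tau$ is the temperature. Hence every guidance rule is Contrastive-DP with some unrestricted choice of positive pairs.

## 3. Theoretical Insights: The Limits of Guidance

### 3.1 Theoretical Setup

The schedule enters our results through two numbers:
$$c_\star^2=\sum_{t=1}^T\frac{B_t^2}{s_t^2},\qquad T_\star=\frac{c_\star^2}{\max_tB_t^2/s_t^2}\le T.$$
We call $T_\star$ the effective number of steps. Put $\beta_t=1-\alpha_t/\alpha_{t-1}$. Appendix A.1 verifies the following values.

* For DDPM with $s_t^2=\beta_t$, we have $c_\star^2=\alpha_0-\alpha_T\le1$. Equally spaced $\alpha_t$ give $T_\star=T$.
* For DDIM with noise parameter $\eta>0$, refining the grid between fixed endpoints in $(0,1)$ gives
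$$c_\star\to\tfrac12(\eta+\eta^{-1})\sqrt{\alpha_0-\alpha_T}.$$

A **learner** may use the real data, the seed and all iterates, and may output any classifier. The **risk** of a rule and a learner is $\sup_{\mu\in\mathcal M}\mathbb E\,\mathrm{err}(\hat f)$.

### 3.2 Conditional Generation

**Proposition 3.1.** *Consider the conditional sampler with labels $\tilde y_1,\dots,\tilde y_m$. Let $\xi_i\sim\mathcal N(c_\star\tilde y_i\mu,\sigma^2I)$ be independent of each other and of the real data.*

*(a) For every guidance rule, the guided trajectories can be simulated exactly, jointly with the real data, from the real data and $\xi_1,\dots,\xi_m$. The simulation does not use $\mu$.*

*(b) There is a rule whose outputs are distributed as $\xi_1,\dots,\xi_m$ times a known positive constant.*

The family proposed by Ouyang et al. (2023) thus contains the most informative guided distribution, and the sampler's noise determines its parameter $c$. For DDPM, guidance creates no distinguishability at all. A rule can still produce tight, well-separated clusters, for instance by moving each sample to its class average. The samples then share one error vector.

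### 3.3 Unconditional Generation

Some lower bounds use the condition
$$n+c_\star^2m\le\frac{\varepsilon^2\sqrt{nd}}{4\log(d/n)},\tag{3}$$
which keeps the sample size below the usual threshold for robust learning.

**Theorem 3.2.** *Consider the unconditional sampler and fix $r>0$.*

*(a) Suppose that $c_\star^2m\ge r\,n^{3/4}d^{1/4}$, $mT_\star\ge r^2\sqrt{nd}$ and $T_\star\ge8$. Then some guidance rule, followed by the learner (1), has risk at most $2Q(r/240)+o(1)$.*

*(b) If $c_\star^2m\le r\,n^{3/4}d^{1/4}$, then every rule and learner have risk at least $Q(4r)-o(1)$, whatever the number of steps.*

*(c) If $mT\le r^2\sqrt{nd}$ and (3) holds, then every rule and learner have risk at least $Q(r)-o(1)$.*

Taking $r=800$, $r=1/2$ and $r=1$ in the three parts gives the sample complexity.

**Corollary 3.3.** *Suppose that $T_\star\ge8$, $T_\star\asymp T$ and $T/(c_\star^2\log(d/n))\to\infty$. The least number of guided unconditional samples that allows risk $10^{-3}$ is of order*
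$$\left\lceil\frac{n^{3/4}d^{1/4}}{c_\star^2}+\frac{\sqrt{nd}}T\right\rceil.$$

The saving requires the rule to break rotational symmetry. Call a rule **isotropic** if its seed consists of scalars and independent standard Gaussian vectors, and applying an orthogonal matrix to all its vector inputs applies the same matrix to its output. Examples include the InfoNCE and hard negative mining losses with features $x$ or $x/\|x\|$, under each pair-selection strategy in Appendix C of Ouyang et al. (2023).

**Theorem 3.4.** *Assume (3). Every learner has risk at least $\frac12-o(1)$ if either the sampler is conditional, or the sampler is unconditional and the rule is isotropic.*

This is tight up to the logarithm. In both cases, $c_\star^2m\ge4\sqrt{nd}$ and $T_\star\ge8$ allow risk $o(1)$ (Appendix A.5).

**Remark 3.5 (Comparison with earlier bounds).** Schmidt et al. (2018) show that $\varepsilon^2\sqrt{nd}/(8\log d)$ independent samples leave the robust error near $1/2$, even if all are labeled. Carmon et al. (2019) show that $O(\varepsilon^2\sqrt{nd})$ unlabeled samples suffice. Ouyang et al. (2023) give the sufficient size $O(\varepsilon^2\sqrt{nd}/c)$, with $c$ assumed. Theorem 3.2 improves the exponent of $d$ using a model of the unmodified data distribution.

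**Remark 3.6 (Other samplers).** The proof of Theorem 3.2(b) uses only $|h_t|\le1$. It therefore also covers any rule combined with classifier-free guidance of weight $\gamma\ge0$, with $c_\star$ replaced by $(1+2\gamma)c_\star$. Noise at every step is essential. If some $s_t=0$, as in deterministic DDIM or a noiseless final step, then $x_{t-1}-A_tx_t-u_t$ reveals the direction of $\mu$ up to sign, and one guided sample suffices.

## 4. Query-Guided Diffusion Process

### 4.1 Denoising Steps as Queries

Let $w_t=B_t/(\sigma s_t)$. We call $w_t^2$ the weight of a step, so one trajectory has total weight $W=c_\star^2/\sigma^2$. After each step, the rule can compute
$$Y_t^{(i)}=\frac{x^{(i)}_{t-1}-A_tx^{(i)}_t-u^{(i)}_t}{s_t}=w_t\,h_t(x^{(i)}_t)\,\mu+z^{(i)}_t.\tag{4}$$

We say that step $t$ **asks** a vector $q$ if the preceding step used $u_{t+1}=Lq-A_{t+1}x_{t+1}$, where $L$ is large. Then $x_t=Lq+s_{t+1}Y_{t+1}$, so $h_t(x_t)\to\operatorname{sign}(\mu^\top q)$ as $L\to\infty$. This is a membership query in the sense of Angluin (1988). Its answer arrives multiplied by the unknown vector $\mu$, so a rough estimate of $\mu$ is needed to read it.

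A heuristic count explains the exponent. With total weight $S\ll1$, one can find a unit vector whose inner product with $\mu$ is about $\sqrt{Sd}$. Reading one answer along this vector costs weight $1/(Sd)$, so about $S^2d$ answers can be read. A robust classifier needs to know $\mu$ on only about $\sigma^2$ coordinates. Setting $S^2d\asymp\sigma^2$ gives $c_\star^2m\asymp n^{3/4}d^{1/4}$.

### 4.2 Algorithm

**Algorithm 1.** Given $r$ and $L$, set
$$S_0=r(n/d)^{1/4},\qquad K=\lfloor r^2\sigma^2/24\rfloor,\qquad D=\lfloor K/150\rfloor.$$

1. **Pilot.** Draw $q_0\sim\mathcal N(0,I)$. Let $t_1$ be the largest index with $\sum_{t=t_1}^{T-1}w_t^2\ge W/4$. Steps $T-1,\dots,t_1$ of every trajectory ask $q_0$. Set $X=\sum w_tY_t^{(i)}/\sum w_t^2$, with both sums over all these pairs $(i,t)$.
2. **Coordinates.** Let $J_0$ be a uniformly random set of $D$ coordinates. Let $J_1$ index the $D$ largest values of $|X_j|$. Set $J=J_0\cup J_1$.
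3. **Queries.** List steps $t_1-2,\dots,2$ of all trajectories. Cut the list into blocks, closing each block as soon as its weight reaches $5/(S_0d)$. For $\ell\le K$, every step in block $\ell$ asks the same vector $q_\ell$, an independent standard Gaussian vector supported on $J$. Set $a_\ell=\operatorname{sign}\sum_{\text{block }\ell}w_tX^\top Y_t^{(i)}$.
4. **Output.** Set $\theta=K^{-1}\sum_\ell a_\ell q_\ell$. Use $u_1^{(i)}=L\theta-A_1x_1^{(i)}$ in the last step.

All unspecified guidance terms are zero. Step $t_1-1$ asks nothing, so the pilot is complete before the first query is chosen. The estimate $\theta$ is the linear estimator of one-bit compressed sensing (Plan and Vershynin, 2013).

## 5. Related Work

**Sample Complexity of Adversarial Robustness.** Beyond the results in Remark 3.5, Dan et al. (2020) obtain minimax rates for robust Gaussian classification, and Deng et al. (2021) study out-of-domain unlabeled data. These works use independent samples. Our Lemma A.1 extends the symmetrization argument of Schmidt et al. (2018) and is close to the transport bounds of Bhagoji et al. (2019). Their analyses of learning rely on a Gaussian posterior, which guidance of an unconditional sampler destroys. Lemma A.2 replaces it.

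**Guided Generation.** Wu et al. (2024), Chidambaram et al. (2024) and Bradley and Nakkiran (2024) analyze the distribution of a sample under guidance built from the true class-conditional scores. Corso et al. (2023) couple samples to increase diversity, and Askari Hemmat et al. (2023) guide with feedback from a classifier. We know of no earlier sample complexity result that optimizes over all guidance rules. Dale et al. (2026) bound the information in synthetic data by that in the generator's training set. Our generator is exact, so our limits come from the sampler. Xun and Price (2026) bound the number of score queries needed for a different task, sampling itself.

**Related Techniques.** Viewing a diffusion sampler as a Gaussian observation process is standard (Montanari, 2023). A quadratic rate at low signal-to-noise ratio is familiar from pilot-based communication (Hassibi and Hochwald, 2003). Simchowitz et al. (2018) use likelihood-ratio moments against adaptive queries in spiked models. Ng (2004) uses rotational invariance to prove sample complexity lower bounds.

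## 6. Conclusion and Discussion

In this Gaussian model, guidance cannot add information to a conditional DDPM. It can reduce the sample complexity of an unconditional DDPM from about $d^{1/2}$ to order $d^{1/4}$, provided that it breaks rotational symmetry. The reduction is in the number of samples. Under (3), order $\sqrt{nd}$ denoiser evaluations are still required.

Algorithm 1 establishes the limit and is not a practical generator. It uses very strong guidance, its outputs do not resemble data, and its constants are large. Our results also leave out feature extractors pretrained on additional data, which may carry their own information about $\mu$. It remains open how much of the saving is possible with guidance of moderate strength.

## A. Theoretical Details for Section 3

### A.1 Sampler coefficients and conditional generation

Put $\delta_t=\alpha_{t-1}-\alpha_t$. Substituting the noise predictor into the DDPM update gives $B_t=\beta_t\sqrt{\alpha_{t-1}}$. Hence $B_t^2/s_t^2=\delta_t$, and the sum telescopes.

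For DDIM, $s_t^2=\eta^2\beta_t(1-\alpha_{t-1})/(1-\alpha_t)$, and substitution gives
$$B_t=\sqrt{1-\alpha_t}\Big(\sqrt{\alpha_{t-1}(1-\alpha_t)}-\sqrt{\alpha_t(1-\alpha_{t-1}-s_t^2)}\Big).$$
The two radicands in parentheses differ by $\delta_t+\alpha_ts_t^2$. As the mesh tends to zero, we have $s_t^2\sim\eta^2\delta_t/\alpha_t$ and $B_t\sim(1+\eta^2)\delta_t/(2\sqrt{\alpha_t})$, uniformly in $t$. Summing $B_t^2/s_t^2$ gives the stated limit.

**Proof of Proposition 3.1.** For the conditional sampler, (4) reads $Y_t^{(i)}=w_t\tilde y_i\mu+z_t^{(i)}$ under every rule. Define
$$\xi_i=\frac{\sigma^2}{c_\star}\sum_tw_tY_t^{(i)}\sim\mathcal N(c_\star\tilde y_i\mu,\sigma^2I).$$
The residuals $Y_t^{(i)}-w_t\xi_i/c_\star$ are jointly Gaussian with the $\xi_i$, centered, and uncorrelated with them. So they are independent of the $\xi_i$, and their law does not involve $\mu$.

Given the $\xi_i$, draw the residuals, the seed and the initial points. This determines all $Y_t^{(i)}$. The recursion $x_{t-1}=A_tx_t+u_t+s_tY_t$ then reconstructs the trajectories, proving (a).

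For (b), take $u_t=0$ for $t\ge2$ and $u_1=-A_1x_1+(s_1/w_1)\sum_{t\ge2}w_tY_t$. Then $x_0=(s_1/w_1)\sum_tw_tY_t$. ∎

### A.2 A reduction for the lower bounds

In Sections A.2–A.4 we draw $\mu\sim\mathcal N(0,I)$. Chebyshev's inequality gives $\mathbb P(\mu\notin\mathcal M)\le2/\sqrt d$, so it suffices to bound the average error under this prior.

Let $\omega$ collect the labels, the initial points, and the randomness of the rule and learner. List the vectors $y_ix_i/\sigma$, followed by the vectors (4) in order of execution. They satisfy
$$Y_k=g_k\mu+Z_k,\qquad |g_k|\le\bar w_k,\qquad \sum_k\bar w_k^2=S:=\frac{n+c_\star^2m}{\sigma^2}.\tag{5}$$
Here the $Z_k$ are independent standard Gaussian vectors, the $\bar w_k$ are deterministic, and $g_k$ is a function of $(\mu,\omega,Y_1,\dots,Y_{k-1})$. The learner's output is a function of the **transcript** $\mathcal T=(\omega,(Y_k)_k)$.

Let $\rho_a(v)$ be the Euclidean distance from $v$ to $[-a,a]^d$. Suppose that each coordinate of $V$ is $S$-sub-Gaussian, meaning $\mathbb Ee^{\lambda V_j}\le e^{S\lambda^2/2}$ for all $\lambda$. Then
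$$\mathbb E\rho_a(V)^2\le d\int_0^\infty4u\,e^{-(a+u)^2/(2S)}\,du\le4dS\,e^{-a^2/(2S)}.\tag{6}$$
Under (3), we have $S\to0$ and
$$\mathbb E\rho_{\varepsilon/2}(V)^2\le4S\sigma^2=o(\sigma^2).\tag{7}$$

**Lemma A.1.** *Let $z$ be standard Gaussian and independent of $(\mu,\mathcal T)$. Suppose that*
$$\mu+\sigma z=U^0+\Delta+\sigma'z',$$
*where $U^0$ is symmetric conditionally on $\mathcal T$, and $z'$ is standard Gaussian and independent of $(\mathcal T,U^0,\Delta)$. Then every learner satisfies, for all $a>0$,*
$$\mathbb E\,\mathrm{err}(\hat f)\ge Q\big(\mathbb E\rho_\varepsilon(\Delta)/\sigma'\big),\qquad \mathbb E\,\mathrm{err}(\hat f)\ge Q(a)-\mathbb P\big(\rho_\varepsilon(\Delta)>a\sigma'\big).$$

**Proof.** Let $\Delta'$ be $\Delta$ minus its projection onto $[-\varepsilon,\varepsilon]^d$, so that $\|\Delta'\|=\rho_\varepsilon(\Delta)$. The test point $y(\mu+\sigma z)$ is within $\ell_\infty$ distance $\varepsilon$ of $y(U^0+\Delta'+\sigma'z')$. It suffices to bound the ordinary error on this second point.

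Condition on $\mathcal T$. By symmetry, we can couple two copies of $(U^0,\Delta')$ in the form $(v,\Delta'_+)$ and $(-v,\Delta'_-)$. Use them for $y=1$ and $y=-1$, respectively. Given these variables, the two classes are Gaussian with covariance $\sigma'^2I$ and means $v+\Delta'_+$ and $v-\Delta'_-$. Every classifier therefore has error at least
$$Q\Big(\frac{\|\Delta'_+\|+\|\Delta'_-\|}{2\sigma'}\Big).$$
The first claim follows from the convexity of $Q$ on $[0,\infty)$. The second follows from a union bound and $Q(a)\le1/2$. ∎

### A.3 Decoupling the test point from the transcript

The transcript can contain order $Sd$ nats of information about $\mu$. The next lemma shows that, after subtracting a suitable sum of the injected noise and adding independent noise, only order $S^2d$ remains.

Let $\zeta_1,\zeta_2$ be fresh independent standard Gaussian vectors. Define
$$H=\sum_kg_k^2\le S,\qquad M_0=\sum_kg_kZ_k,\qquad M=M_0+\sqrt{S-H}\,\zeta_1,$$
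$$R=M+\sqrt{1-S}\,\zeta_2,\qquad U=\mu-R.$$

**Lemma A.2.** *If $S\le1/4$, then $M\sim\mathcal N(0,SI)$, $U\sim\mathcal N(0,2I)$, and*
$$I(U;\mathcal T)\le4S^2d+2.$$

**Proof.** For every fixed vector $v$, integrating out $\zeta_1$ and using the exponential martingale gives
$$\mathbb E\big[e^{v^\top M-S\|v\|^2/2}\mid\mu,\omega\big]=\mathbb E\big[e^{v^\top M_0-H\|v\|^2/2}\mid\mu,\omega\big]=1.$$
Thus $M\sim\mathcal N(0,SI)$ and $R\sim\mathcal N(0,I)$, each independently of $(\mu,\omega)$. It follows that $U=\mu-R$, $b:=\mu+R$ and $\omega$ are independent, and that $U,b\sim\mathcal N(0,2I)$.

*Step 1: replace $\mu$ by $b$ in the observations.* Let $P$ be the law of $(\omega,\mu,R,Y)$. Define $P'$ by keeping the law of $(\omega,\mu,R)$ and generating
$$Y_k=g_k(\mu,\omega,Y_{<k})\,b+Z'_k$$
with fresh standard Gaussian noise $Z'_k$.

Under $P$, the conditional law of $R$ given $(\omega,\mu,Y)$ is $\mathcal N(M_0,(1-H)I)$. Dividing the two joint densities, with $Z_k=Y_k-g_k\mu$, gives
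$$\log\frac{dP}{dP'}=-\frac d2\log(1-H)-\frac{\|R-M_0\|^2}{2(1-H)}+\frac{\|R\|^2}2-R^\top M_0+\frac H2\|R\|^2.$$
Under $P$, the expectations of the second and third terms cancel. Also $\mathbb ER^\top M_0=\mathbb E\|M_0\|^2=d\,\mathbb EH$. Since $\operatorname{Var}H\le S^2/4$ and $\operatorname{Var}\|R\|^2=2d$,
$$\begin{aligned}\mathrm{KL}(P\|P')&=\frac d2\,\mathbb E[-\log(1-H)-H]+\frac12\operatorname{Cov}(H,\|R\|^2)\\&\le\frac{S^2d}3+\frac{S\sqrt{2d}}4\le\frac{S^2d}2+\frac3{16}.\end{aligned}\tag{8}$$

*Step 2: compare with pure noise.* Let $P_0$ be the law of $(U,\omega,Y)$ under which $(U,\omega)$ has the same law as before and the $Y_k$ are independent standard Gaussian vectors, independent of $(U,\omega)$.

Under $P'$, the vector $b$ is independent of $(U,\omega)$. The density of $P'_{U,\mathcal T}$ with respect to $P_0$ is therefore $\Lambda=\mathbb E_b\Lambda_b$, where
$$\Lambda_b=\exp\sum_k\Big(g_k^b\,b^\top Y_k-\tfrac12(g_k^b)^2\|b\|^2\Big),\qquad g_k^b=g_k\big(\tfrac{U+b}2,\omega,Y_{<k}\big).$$
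For fixed $b$ and $b'$,
$$\Lambda_b\Lambda_{b'}=\mathcal E\cdot\exp\Big(b^\top b'\sum_kg_k^bg_k^{b'}\Big)\le\mathcal E\,e^{S|b^\top b'|}.$$
Here $\mathcal E$ is the likelihood ratio of the predictable drift $g_k^bb+g_k^{b'}b'$, so $\mathbb E_{P_0}\mathcal E=1$. Averaging over independent $b,b'\sim\mathcal N(0,2I)$ yields
$$\log\mathbb E_{P_0}\Lambda^2\le\log\big(2(1-4S^2)^{-d/2}\big)\le\log2+\tfrac83S^2d.\tag{9}$$

*Step 3: combine the bounds.* Since $U$ and $\mathcal T$ are independent under $P_0$,
$$I(U;\mathcal T)\le\mathrm{KL}(P_{U,\mathcal T}\|P_0)=\mathrm{KL}(P_{U,\mathcal T}\|P'_{U,\mathcal T})+\mathbb E_P\log\Lambda.$$
By data processing, the first term is at most $\mathrm{KL}(P\|P')$. For the second, apply the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$ to $F=\log\Lambda$. Since $\mathbb E_{P'}\Lambda=\mathbb E_{P_0}\Lambda^2$, (8) and (9) give
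$$I(U;\mathcal T)\le\tfrac{11}3S^2d+\tfrac38+\log2\le4S^2d+2.\qquad∎$$

Talagrand's (1996) inequality states that $W_2^2(\pi,\mathcal N(0,vI))\le2v\,\mathrm{KL}(\pi\|\mathcal N(0,vI))$ for every probability measure $\pi$. Apply it to the conditional law of $U$ given $\mathcal T$. We obtain $U^0\sim\mathcal N(0,2I)$, independent of $\mathcal T$, such that $V=U-U^0$ satisfies
$$\mathbb E\|V\|^2\le16S^2d+8.\tag{10}$$

Now take a fresh standard Gaussian vector $z'$, and set
$$\sigma'^2=\sigma^2-1+S,\qquad \sigma z=\sigma'z'-\sqrt{1-S}\,\zeta_2.$$
Then $z$ is standard Gaussian and independent of $(\mu,\mathcal T)$, and
$$\mu+\sigma z=U^0+(M+V)+\sigma'z'.\tag{11}$$
This decomposition meets the hypotheses of Lemma A.1, with $\sigma'/\sigma\to1$.

### A.4 Proofs of the lower bounds

**Proof of Theorem 3.2(b).** Since $\sigma^3/\sqrt d=n^{3/4}d^{1/4}$, the hypothesis gives $S\to0$ and $S\sqrt d\le(r+o(1))\sigma$. By (6) and (10),
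$$\mathbb E\rho_\varepsilon(M+V)\le\mathbb E\rho_\varepsilon(M)+\mathbb E\|V\|\le2\sqrt{dS}\,e^{-\varepsilon^2/(4S)}+4S\sqrt d+3\le(4r+o(1))\sigma.$$
Apply the first bound of Lemma A.1 to (11). ∎

**Proof of Theorem 3.2(c).** Enlarge the transcript by revealing $\mu^\top x$ before each sampler step, where $x$ is the current iterate. This can only help the learner. Each $g_k$ is now known before $Y_k$ is observed. All observations are thus linear in $\mu$, with coefficients determined by the past. The posterior remains Gaussian, with covariance $\Sigma\preceq I$.

The posterior mean is a martingale with two kinds of increments.

* Revealing $\mu^\top x$ gives an increment with conditional second moment $x^\top\Sigma^2x/x^\top\Sigma x\le1$. The increment is zero if $\Sigma x=0$.
* Observing $Y_k$ gives a conditionally centered Gaussian increment with covariance $g_k^2\Sigma(I+g_k^2\Sigma)^{-1}\Sigma\preceq\bar w_k^2I$.

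Write the final posterior mean as $\bar\mu=V_1+V_2$, according to these two kinds. Orthogonality of martingale increments gives $\mathbb E\|V_1\|^2\le mT$. Each coordinate of $V_2$ is $S$-sub-Gaussian. By (7),
$$\mathbb E\rho_\varepsilon(\bar\mu)\le\sqrt{mT}+o(\sigma)\le(r+o(1))\sigma.$$
Apply Lemma A.1 to the enlarged transcript, with $U^0=\mu-\bar\mu$, $\Delta=\bar\mu$ and $\sigma'=\sigma$. ∎

**Proof of Theorem 3.4.** For the conditional sampler, each $g_k$ is already known. The preceding proof applies with nothing revealed and $V_1=0$, and gives error at least $Q(o(1))$.

For an isotropic rule, the law of $(\mathcal T,U)$ is invariant under simultaneous rotation of all its vector components. Let $O$ be an independent Haar orthogonal matrix, and consider $(O\mathcal T,OU,OU^0)$. Its first two components have the law of $(\mathcal T,U)$. Its third is $\mathcal N(0,2I)$ and independent of its first. We may therefore use this triple to define the coupling in (10), which makes $V$ rotation invariant.

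Since $S\ge n/\sigma^2$, we have $S^2d\ge1$. Markov's inequality and (10) give
$$\mathbb P(\|V\|^2>Sd)\le24S\to0.$$
A uniform point on the sphere of radius $\ell$ has $(\ell^2/d)$-sub-Gaussian coordinates. So (7) applies both to $M$ and to $V\mathbf 1\{\|V\|^2\le Sd\}$. Consequently,
$$\rho_\varepsilon(M+V)\le\rho_{\varepsilon/2}(M)+\rho_{\varepsilon/2}(V)=o_{\mathbb P}(\sigma).$$
The second bound of Lemma A.1 gives error at least $Q(a)-o(1)$ for every $a>0$. ∎

### A.5 Proof of the upper bound

The linear classifier with vector $\theta$ has robust error
$$Q\Big(\frac{\mu^\top\theta-\varepsilon\|\theta\|_1}{\sigma\|\theta\|}\Big).\tag{12}$$

**Proof of Theorem 3.2(a).** We first analyze Algorithm 1 with $L=\infty$, so that a step asking $q$ has $h=\operatorname{sign}(\mu^\top q)$. All estimates are uniform over $\mu\in\mathcal M$. The hypotheses give
$$mW\ge S_0,\qquad mT_\star\ge r^2\sigma^2=S_0^2d,\qquad S_0\to0.$$
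Put $\nu=\operatorname{sign}(\mu^\top q_0)\mu$. Note that $\operatorname{sign}(\mu^\top q)\mu=\operatorname{sign}(\nu^\top q)\nu$.

*Step 1: there are enough blocks.* Each step has weight at most $W/T_\star\le W/8$. In each trajectory, the pilot uses weight at most $3W/8$. Steps $T$, $t_1-1$ and $1$ together use at most $3W/8$. The query steps therefore have total weight at least $mW/4$. Each block has weight less than $5/(S_0d)+W/T_\star$, and
$$\frac{mW/4}{5/(S_0d)+W/T_\star}\ge\frac{1/4}{5/(S_0^2d)+1/(mT_\star)}\ge\frac{r^2\sigma^2}{24}.$$
So there are at least $K$ complete blocks.

*Step 2: the pilot.* We have $X=\nu+G/\sqrt{S_1}$, where $G$ is standard Gaussian and independent of $\nu$, and $S_1\ge mW/4\ge S_0/4$. Since $S_0d\to\infty$, Gaussian concentration gives, with probability $1-o(1)$,
$$\|G\|_\infty\le2\sqrt{\log d},\qquad \nu^\top X=(1+o(1))d,\qquad \|X\|^2\le(4+o(1))d/S_0.$$
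On this event,
$$\|X-\nu\|_\infty\le\lambda:=4\sqrt{\log d/S_0},\qquad \kappa:=\frac{\nu^\top X}{\|X\|}\ge\sqrt{S_0d/5}.$$
Because $\sqrt d\le\sigma^2$, we have $\lambda^2=O(\sigma\log d)=o(D)$. Also $D=o(d)$.

*Step 3: the selected coordinates carry signal.* We claim that $\|\nu_J\|\ge0.99\sqrt D$ with probability $1-o(1)$. Call $j$ heavy if $|\nu_j|>2\lambda+1$, and light otherwise.

If some heavy coordinate lies outside $J_1$, then every $j\in J_1$ has $|X_j|>\lambda+1$. Hence $|\nu_j|>1$ on $J_1$, and the claim holds. Otherwise $J_1$ contains all heavy coordinates, and the claim holds if their squares sum to at least $D$.

In the remaining case, the squares of the light coordinates sum to $(1+o(1))d$. Their sum over $J_0$ has mean $(1+o(1))D$. Its variance is at most $(2\lambda+1)^2$ times its mean, which is $o(D^2)$. Chebyshev's inequality proves the claim.

*Step 4: the answers recover $\nu_J$.* Condition on $(q_0,X,J)$ satisfying Steps 2 and 3. If block $\ell$ has weight $v_\ell$, then
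$$a_\ell=\operatorname{sign}\big(v_\ell\kappa\operatorname{sign}(\nu^\top q_\ell)+\sqrt{v_\ell}\,G_\ell\big),$$
where the $G_\ell$ are independent standard Gaussian variables. Thus $a_\ell$ is $\operatorname{sign}(\nu^\top q_\ell)$, flipped independently with probability $Q(\kappa\sqrt{v_\ell})\le Q(1)$. It follows that
$$\mathbb E\theta=\gamma\,\frac{\nu_J}{\|\nu_J\|},\qquad \gamma\ge(1-2Q(1))\sqrt{2/\pi}>\tfrac12.$$

The centered vectors $e_\ell=a_\ell q_\ell-\mathbb E[a_\ell q_\ell]$ are independent, with covariance at most $I_J$ and $\mathbb E\|e_\ell\|^4=O(|J|^2)$. Hence
$$\mathbb E\|\theta-\mathbb E\theta\|^2\le\frac{|J|}K\le\frac1{75},\qquad \operatorname{Var}\|\theta-\mathbb E\theta\|^2\le\frac{O(K|J|^2)+2K^2|J|}{K^4}=O(1/K).$$
With probability $1-o(1)$, we therefore have $\|\theta-\mathbb E\theta\|\le1/8$. The cosine of the angle between $\theta$ and $\nu_J$ is then at least $\sqrt{15}/4$. Since $\theta$ has at most $2D$ nonzero coordinates and $\varepsilon<1/2$,
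$$\frac{\nu^\top\theta-\varepsilon\|\theta\|_1}{\|\theta\|}\ge\Big(0.99\frac{\sqrt{15}}4-\frac1{\sqrt2}\Big)\sqrt D\ge\frac{\sqrt D}4=\Big(\frac r{240}-o(1)\Big)\sigma.\tag{13}$$

*Step 5: self-training fixes the sign.* Let $\theta^+=\operatorname{sign}(\mu^\top q_0)\theta$. As $L\to\infty$, the direction of (1) tends to that of $\operatorname{sign}(\hat\theta_{\rm inter}^\top\theta^+)\theta^+$. Algorithm 1 does not use the real data. So, given $\theta^+$ satisfying (13), this sign is negative with probability
$$Q\Big(\frac{\sqrt n\,\mu^\top\theta^+}{\sigma\|\theta^+\|}\Big)\le Q(r/240)+o(1).$$
When the sign is positive, (12) and (13) bound the error by $Q(r/240)+o(1)$. Adding the two terms gives the required bound for $L=\infty$.

*Step 6: finite $L$.* Fix all other parameters. Let $L\to\infty$ along a sequence of means $\mu_L\to\mu$ in $\mathcal M$, using the same random inputs in every run. The vectors $Y_t^{(i)}$ stay bounded, since $|h_t|\le1$.

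On the event $\nu_J\ne0$, the limiting run almost surely has no ties among the $|X_j|$ and no zero argument of a sign function. On this event the pilot converges, the set $J$ and the answers eventually agree with their limits, and the robust error converges. The complementary event has probability $o(1)$ by Step 3. The reverse Fatou lemma and the compactness of $\mathcal M$ now give one finite $L$ for which the bound holds throughout $\mathcal M$, up to an additional $o(1)$. ∎

**Tightness of Theorem 3.4.** Let $c_\star^2m\ge4\sigma^2$ and $T_\star\ge8$. In the conditional case, average the vectors $\tilde y_i\xi_i/c_\star$ from Proposition 3.1. In the unconditional case, use only the pilot, which is isotropic. Either way we obtain $X=\pm\mu+G/\sqrt{S_1}$ with $S_1\ge1$. The real data identify the sign with probability $1-o(1)$. After correcting the sign, the argument of $Q$ in (12) is at least $(1/\sqrt2-\varepsilon-o(1))\sqrt d/\sigma$ with probability $1-o(1)$. This tends to infinity, so the risk is $o(1)$. ∎
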